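# A Short Proof of the Convergence Rate of the Local Mid-Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Müller and Wefelmeyer (2010) showed that the local empirical mid-range estimates a regression function at a point with error $O_p((nb)^{-1/\alpha})+O(b^\beta)$, where the bandwidth satisfies $b\to0$ and $nb\to\infty$. They take the errors to be independent of the covariates, bounded and symmetric, with extreme value index $\alpha$. The regression function and the covariate density are $\beta$-Hölder at the point, and the density must be positive there. We prove this theorem, under weaker assumptions, from the probability that a rectangle contains no observation. The proof uses no limit theorem and gives an exponential tail bound.

## 1 Introduction

The idea is easiest to see without covariates. Suppose $Y_1,\dots,Y_n$ are i.i.d. with values in $[\vartheta-a,\vartheta+a]$. Their minimum is at least $\vartheta-a$. A single observation in $[\vartheta+a-z,\vartheta+a]$ therefore keeps the mid-range $(\min Y_i+\max Y_i)/2$ at or above $\vartheta-z/2$. If this interval has probability at least $cz^\alpha$, the chance that the whole sample misses it is at most $\exp(-cnz^\alpha)$. The same reasoning at the other endpoint gives the rate $n^{-1/\alpha}$.

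Müller and Wefelmeyer (2010, Theorem 2) obtain a local version of this rate in the regression model $Y=r(X)+\varepsilon$. Their estimator $\hat r(x)$ is the mid-range of the responses whose covariates lie in a window of length $b$ around $x$. Under the assumptions summarized in the abstract,

$$\hat r(x)-r(x)=O_p((nb)^{-1/\alpha})+O(b^\beta).$$

After separating off the bias, their proof has three steps. The first is a law of large numbers for the number of covariates in the window, which rests on the bias and variance of a kernel density estimator. The second quotes the rate of a sample maximum from extreme value theory. The third applies that rate to the random number of errors in the window.

In Section 2 we show that all three steps can be dropped. Instead of first selecting the observations in the window and then studying their extremes, we ask whether any of the $n$ pairs $(X_i,\varepsilon_i)$ lies in one fixed rectangle. The sample size is then not random, and the calculation above applies directly. In Section 3 we carry the argument over to multivariate covariates and to errors that depend on the covariate, given Hölder conditions on the support boundaries and a lower bound on the mass near them.

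Both ingredients have precedents. Bounding an error by the probability of an empty region is a classical device in boundary estimation. See Geffroy (1964) and Korostelev and Tsybakov (1993), and for monotone frontiers Park, Simar and Weiner (2000) and Daouia, Florens and Simar (2010). That one nearly extreme error constrains an estimator from one side is the "critical inequality" of Yi and Neykov (2021, Lemma 2.1) for the Chebyshev estimator in linear regression. Our contribution is to combine the two into a direct proof for the local mid-range.

The only earlier proof of this theorem that we know is the original one. Related results concern other estimators, designs or norms. Hall and Van Keilegom (2009) study a local linear boundary estimator. For equidistant designs, Jirak, Meister and Reiß (2014) bound the error of local polynomial estimators by local maxima of the errors. Drees, Neumeyer and Selk (2019) derive uniform rates for such designs, including a version for the mid-range, and Selk, Tillier and Marigliano (2021) derive uniform rates for boundary estimators with random multivariate covariates. These uniform rates carry an additional logarithmic factor.

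## 2 The one-dimensional case

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y=r(X)+\varepsilon$ and the real random variables $X$ and $\varepsilon$ are independent. Fix $x$ and put $I=[x-b/2,\,x+b/2]$. The *local empirical mid-range* is

$$\hat r(x)=\frac12\Big(\min_{X_i\in I}Y_i+\max_{X_i\in I}Y_i\Big).$$

If no covariate lies in $I$, set $\hat r(x)=0$; the value chosen plays no role. In the following assumptions, $a$, $\alpha$, $c_g$, $c_r$ and $c_F$ are positive constants and $\beta\in(0,1]$.

**Assumption B** *We have $b=b_n\to0$ and $nb\to\infty$.*

**Assumption G** *For all sufficiently small $b$, we have $P(X\in I)\ge c_g b$.*

**Assumption R$_\beta$** *For all $v$ near $x$, we have $|r(v)-r(x)|\le c_r|v-x|^\beta$.*

**Assumption F$_\alpha$** *The error takes values in $[-a,a]$, and for all sufficiently small $z>0$,*

$$P(\varepsilon\ge a-z)\ge c_Fz^\alpha\qquad\text{and}\qquad P(\varepsilon\le -a+z)\ge c_Fz^\alpha .$$

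Here is the proof. Fix $t>0$, and put $z=t(nb)^{-1/\alpha}$, $\delta=c_rb^\beta$ and $c=c_gc_F$. By B, we can take $n$ so large that $b$ and $z$ are small enough for the other three assumptions to apply.

Suppose some pair $(X_i,\varepsilon_i)$ lies in the rectangle $Q=I\times[a-z,a]$. By R$_\beta$, its response is at least $r(x)-\delta+a-z$, while every response with covariate in $I$ is at least $r(x)-\delta-a$. Averaging these two lower bounds gives

$$\hat r(x)\ge r(x)-\delta-z/2. \tag{2.1}$$

So (2.1) can fail only if all $n$ pairs miss $Q$. By G, F$_\alpha$ and the independence of $X$ and $\varepsilon$, each pair hits $Q$ with probability $p\ge cbz^\alpha=ct^\alpha/n$. Hence

$$P\big(\hat r(x)<r(x)-\delta-z/2\big)\le(1-p)^n\le e^{-np}\le e^{-ct^\alpha}. \tag{2.2}$$

Changing the signs of $Y$, $r$ and $\varepsilon$ preserves the assumptions and gives the same bound for the upper tail. Since $e^{-ct^\alpha}\to0$ as $t\to\infty$, we have proved the following result.

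**Theorem 1** *Let Assumptions B, G, R$_\beta$ and F$_\alpha$ hold. Then for each $t>0$ and all sufficiently large $n$,*

$$P\Big(|\hat r(x)-r(x)|>c_rb^\beta+\frac t2\,(nb)^{-1/\alpha}\Big)\le 2e^{-c_gc_Ft^\alpha}.$$

*In particular,*

$$\hat r(x)-r(x)=O_p((nb)^{-1/\alpha})+O(b^\beta).$$

The two terms balance when $b$ is of order $n^{-1/(\alpha\beta+1)}$, and the rate is then $n^{-\beta/(\alpha\beta+1)}$. For $\alpha<2$ this improves on the Nadaraya–Watson rate $n^{-\beta/(2\beta+1)}$.

**The original assumptions.** Theorem 1 contains Theorem 2 of Müller and Wefelmeyer (2010). Assumptions B and R$_\beta$ are theirs, and their condition on the kernel does not concern the mid-range.

Their errors are symmetric on $[-a,a]$, with distribution function $F$ satisfying $1-F(a-z)\sim z^\alpha$ as $z\downarrow0$. This implies our F$_\alpha$. (The condition is printed with $F$ in place of $1-F$. It is used in their proof, though not repeated in the statement of their theorem.)

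Their covariate density $g$ is Hölder at $x$, and they tacitly assume $g(x)>0$. Then $g\ge g(x)/2$ near $x$, so G holds with $c_g=g(x)/2$. Positivity cannot simply be omitted. If $g(v)=|v-x|$ on $[x-1,x+1]$ and $b=n^{-2/3}$, then B holds but $nP(X\in I)=nb^2/4\to0$, so the window is empty with probability tending to one.

**Sharpness.** The same calculation shows that neither term can be improved for this estimator. Let $X$ have a density $g$ that is continuous and positive at $x$, let $\varepsilon$ be symmetric on $[-a,a]$ with $P(\varepsilon\ge a-z)/z^\alpha\to\kappa\in(0,\infty)$, and let B hold. Take $r(v)=|v-x|^\beta$ and $z=(nb)^{-1/\alpha}$. For large $n$, the sets

$$Q_1=\{v:b/4\le|v-x|\le b/2\}\times[a-z,a],\qquad Q_2=I\times[-a,-a+2z]$$

are disjoint. Their probabilities satisfy $np_1\to\lambda_1=\kappa g(x)/2$ and $np_2\to\lambda_2=2^\alpha\kappa g(x)$.

Suppose some pair $(X_i,\varepsilon_i)$ hits $Q_1$ and none hits $Q_2$. Then the largest response in the window is at least $(b/4)^\beta+a-z$, and the smallest is at least $-a+2z$. Therefore

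$$\hat r(x)-r(x)\ge\tfrac12\big((b/4)^\beta+(nb)^{-1/\alpha}\big).$$

This configuration has probability $(1-p_2)^n-(1-p_1-p_2)^n$, which tends to $e^{-\lambda_2}(1-e^{-\lambda_1})>0$.

## 3 Extensions

Now let $X$ be $d$-dimensional, let $|\cdot|$ be the maximum norm, and define $\hat r(x)$ with the cube $I=\{v:|v-x|\le b/2\}$. We no longer assume an additive model. Suppose that, given $X=v$, the response takes values in $[\ell(v),u(v)]$, where $\ell$ and $u$ both satisfy R$_\beta$. Suppose also that for some function $q\ge0$, all $v$ near $x$ and all $0<z\le z_0$,

$$P\big(Y\ge u(v)-z\mid X=v\big)\ge q(z),\qquad P\big(Y\le \ell(v)+z\mid X=v\big)\ge q(z). \tag{3.1}$$

The quantity to be estimated is the midpoint $m(x)=(\ell(x)+u(x))/2$. The additive model is the case $\ell=r-a$ and $u=r+a$, in which $m(x)=r(x)$.

Take $b$ so small that the conditions near $x$ hold on $I$, and again put $\delta=c_rb^\beta$. One observation with $X_i\in I$ and $Y_i\ge u(X_i)-z$ makes the local maximum at least $u(x)-\delta-z$. The local minimum is at least $\ell(x)-\delta$. Together these give $\hat r(x)\ge m(x)-\delta-z/2$. Each observation is of this kind with probability at least $P(X\in I)q(z)$. Arguing as in (2.2), and then changing signs, we obtain the following bound.

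**Theorem 2** *Let $\ell$ and $u$ satisfy R$_\beta$, and let (3.1) hold. Then for all sufficiently small $b$, all $n$ and all $0<z\le z_0$,*

$$P\big(|\hat r(x)-m(x)|>c_rb^\beta+z/2\big)\le2\exp\big(-nP(X\in I)\,q(z)\big).$$

For the two consequences below, assume in addition that $P(X\in I)\ge c_gb^d$ for small $b$, and that $b\to0$ and $nb^d\to\infty$.

**Power behavior at the boundary.** If $q(z)=c_Fz^\alpha$, then taking $z=t(nb^d)^{-1/\alpha}$ yields

$$\hat r(x)-m(x)=O_p((nb^d)^{-1/\alpha})+O(b^\beta).$$

For $b$ of order $n^{-1/(\alpha\beta+d)}$ the rate is $n^{-\beta/(\alpha\beta+d)}$. In the additive model, this is the multivariate result of Müller and Wefelmeyer (2010).

**Regular variation at the boundary.** Suppose $q(tz)/q(z)\to t^\alpha$ as $z\downarrow0$ for each $t>0$, and let $z_n\downarrow0$ satisfy $nb^dq(z_n)\to1$. Then $nb^dq(tz_n)\to t^\alpha$, so taking $z=tz_n$ yields

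$$\hat r(x)-m(x)=O_p(z_n)+O(b^\beta).$$

This supplies a proof for the extension to slowly varying factors that Müller and Wefelmeyer (2010) mention in a remark.

## References

[1] Daouia, A., Florens, J.-P. and Simar, L. (2010). Frontier estimation and extreme value theory. *Bernoulli* 16:1039–1063.

[2] Drees, H., Neumeyer, N. and Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. *Bernoulli* 25:424–463.

[3] Geffroy, J. (1964). Sur un problème d'estimation géométrique. *Publ. Inst. Statist. Univ. Paris* 13:191–210.

[4] Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15:614–633.

[5] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42:1970–2002.

[6] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Lecture Notes in Statistics 82. New York: Springer.

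[7] Müller, U. U. and Wefelmeyer, W. (2010). Estimation in nonparametric regression with nonregular errors. *Comm. Statist. Theory Methods* 39:1619–1629.

[8] Park, B. U., Simar, L. and Weiner, C. (2000). The FDH estimator for productivity efficiency scores: asymptotic properties. *Econometric Theory* 16:855–877.

[9] Selk, L., Tillier, C. and Marigliano, O. (2021). Multivariate boundary regression models. arXiv:2004.09881.

[10] Yi, Y. and Neykov, M. (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.
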